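# Chained Counterfactuals in Markovian Causal Models: When Path Independence Forces Rank Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual question about a continuous dose can be answered in one step, or in many small steps that each treat the previous answer as factual. We study this second procedure for the counterfactual models of De Lara (2025). On any causal graph, it forgets the analyst's counterfactual conception and converges to the rank-preserving one, provided that individual marginal effects have $q$ moments and the conditional densities have $r$ moments with $1/q+1/r\le1$. No continuity of the densities or monotonicity in the noise is assumed. Under this condition, determinism, path independence and rank preservation are therefore the same assumption. The threshold is exact: whenever $1/q+1/r>1$, some deterministic model exchanges the two halves of the population. Finally, the conclusion is unstable. Deterministic normalizations with Lipschitz rank curves reduce to a single one, but under any weaker modulus of continuity they approximate every counterfactual law.

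## 1 Introduction

A counterfactual query carries one individual from the actual world to another. Suppose that Nora took 4 mg of a drug and we know her outcome. What would it have been under 6 mg? A randomized trial gives the law of the outcome at each dose, but does not say how these laws are coupled. De Lara (2025) isolates this missing information in a *normalization*, a stochastic process indexed by the dose that the analyst chooses freely. It may be deterministic or stochastic, and it may or may not preserve ranks.

The analyst could also proceed in stages. They could draw Nora's outcome under 4.1 mg, treat it as observed, draw her outcome under 4.2 mg, and continue up to 6 mg. For deterministic models the intermediate doses make no difference. This is the *path independence* on which Dance and Bloem-Reddy (2025) base their counterfactual cocycles. De Lara's models extend cocycles to the stochastic case, which raises a question.

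> What does a counterfactual model answer when the dose is changed in many small steps, and for which models is this the same as the direct answer?

We show that, if individuals respond regularly to the dose, the stepwise answer does not depend on the normalization. It is the rank-preserving answer, which the causal graphical model determines. Hence only one regular conception is path independent. We also find exactly how much regularity this takes.

### 1.1 Outline of the paper

Following an example (Section 1.2):

- Section 2 defines *chained counterfactuals* and the regularity conditions;
- Section 3 states the *convergence theorem* and its consequences for identification;
- Section 4 shows that its assumptions are *sharp*;
- Section 5 discusses *related work*.

All proofs are in Appendix A.

### 1.2 Motivating example

**A conception that disappears.** In De Lara's introductory trial, the outcome at dose $t\in[0,10]$ has law $\mathcal N(m(t),1)$ with $m$ smooth. Let $Y_t=m(t)+E_t$, where $E$ is a centered Gaussian process with covariance $\exp(-(t-t')^2/8)$. The correlation between $Y_4$ and $Y_6$ is $e^{-1/2}$. Correlations multiply along a Gaussian Markov chain, so going from 4 to 6 in $n$ equal steps gives $e^{-1/(2n)}$, which tends to 1. In the limit, Nora keeps her rank.

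With covariance $\exp(-|t-t'|^\alpha)$, the same happens for every $\alpha\in(1,2]$. This suggests that any curves smoother than Brownian motion would do. The next example shows otherwise.

**A conception that persists.** Split a population in two halves. In the first, each individual has a fixed score, drawn from an atomless singular law on $[0,1]$. In the second, scores start uniformly on $[-1,0]$ and increase at a common constant speed until they fill $[1,2]$.

At each dose, the two halves have mutually singular laws. The score therefore identifies the individual almost surely, and the model is deterministic. Yet every moving individual overtakes every fixed one. Transporting the ranks to $\mathcal N(m(t),1)$ gives a path-independent conception for the same trial, with continuous curves, that does not preserve ranks. For a suitable singular law, these curves are Hölder continuous of every order below 1.

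## 2 Notation and definitions

**Models.** We consider a causal graphical model with real variables $0,\dots,d$, parent sets $\mathrm{pa}(i)$ and kernels $K_i$. Variable $0$ is the *dose* and takes values in $[0,1]$. A counterfactual model adds to each node a one-step-ahead distribution $S^{(i)}$, the law of a measurable process with marginals $K_i(\cdot|x)$. By De Lara's structural representation theorem, $S^{(i)}$ is the law of $(f_i(x,U_i))_x$ for a measurable $f_i$, with independent noises $U_i$. The *response curve* $V=(V_1,\dots,V_d)$ is given by
$$V_0(t)=t,\qquad V_i(t)=f_i\big(V_{\mathrm{pa}(i)}(t),U_i\big).$$
When the graph is a single arrow, we write $Y_t$ for $V_1(t)$.

**Ranks.** Let $\mathcal D$ be the set of strict descendants of the dose. For $i\in\mathcal D$, we assume that every $K_i(\cdot|x)$ has a density $p_i(\cdot|x)$. We write $F_i$ and $G_i$ for its distribution and quantile functions.

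Let $\varrho_t(v)$ be the vector obtained by replacing each $v_i$, $i\in\mathcal D$, by its rank $F_i(v_i|v_{\mathrm{pa}(i)})$, with $v_0=t$. Let $g_t$ undo this by applying the $G_i$ in topological order. The ranks of $V(t)$ are independent, uniform, and independent of the non-descendants. Thus the law $\mu$ of $\varrho_t(V(t))$ does not depend on $t$, and $V(t)=g_t(\varrho_t(V(t)))$ almost surely.

The *comonotonic* model, whose normalizations are all De Lara's $N^\uparrow$, sends $V(s)$ to $V(t)$ through
$$\Lambda_{s,t}:=g_t\circ\varrho_s .$$
This map depends only on the graphical model.

**Definition 1 (Chain).** The *chain* of a process $\xi$ along a grid $s=t_0<\dots<t_n=t$ is the Markov chain $(X_0,\dots,X_n)$ such that each $(X_j,X_{j+1})$ has the law of $(\xi(t_j),\xi(t_{j+1}))$. For $h>0$ and $\eta\in(0,1)$, the grid $\pi(h,\eta)$ consists of $s$, $t$, and the points of $s+\eta h+h\mathbb Z$ between them.

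Each step of the chain of $V$ answers an ordinary counterfactual query, with the previous answer as evidence.

**Definition 2 (Path independence).** The curve $V$ is *path independent* if, for every grid $s<u<t$, the pair $(X_0,X_2)$ has the law of $(V(s),V(t))$. It is *deterministic* if, for all $s$ and $t$, $V(t)$ is almost surely a measurable function of $V(s)$.

By induction, path independence extends to all grids. For a single arrow, our notion of determinism is De Lara's, by his characterization of deterministic processes through their couplings.

**Definition 3 (Regularity).** Let $q\in[1,\infty]$ and $r\in(0,\infty]$, and let $T$ be uniform on $[0,1]$ and independent of the noises. The model is *$(q,r)$-regular* if $V$ has a version with absolutely continuous paths such that
$$|\dot V(T)|\in L^q\qquad\text{and}\qquad p_i\big(V_i(T)\,\big|\,V_{\mathrm{pa}(i)}(T)\big)\in L^r\quad\text{for all } i\in\mathcal D.$$

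We always use this version, which is determined by its values at rational doses. The second condition concerns the graphical model alone. For a single arrow, it reads $\iint p(y|t)^{1+r}\,dy\,dt<\infty$, and for $r=\infty$ it says that $p$ is essentially bounded. After rescaling the dose, the first model of Section 1.2 is $(1,\infty)$-regular.

## 3 Rigidity of regular conceptions

### 3.1 The limit of chained counterfactuals

**Theorem 4 (Chaining forgets the normalization).** *Suppose that the model is $(q,r)$-regular with $1/q+1/r\le1$. Let $0\le s<t\le1$, and let $(X_0,\dots,X_n)$ be the chain of $V$ along $\pi(h,\eta)$. Then*
$$\lim_{h\to0}\int_0^1\mathbb E\Big[1\wedge\big|X_n-\Lambda_{s,t}(X_0)\big|\Big]\,d\eta=0 .$$

We average over the offset $\eta$ because the assumptions constrain only almost every dose. The two extreme cases are Lipschitz curves with square-integrable densities, and integrable marginal effects with bounded densities.

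### 3.2 Consequences for identification

Theorem 4 merges several assumptions that look distinct.

**Corollary 5 (Equivalent conceptions).** *Under the assumptions of Theorem 4, the following are equivalent.*

1. *$V(t)=\Lambda_{s,t}(V(s))$ almost surely, for all $s<t$.*
2. *$V$ is deterministic.*
3. *$V$ is a Markov process in the dose.*
4. *$V$ is path independent.*
5. *The marginal effect $\dot V(T)$ is almost surely a function of $(T,V(T))$.*

For deterministic models with bounded densities, no moment condition is needed.

**Corollary 6 (Identification without monotonicity).** *Suppose that the parents of $i$ range over a convex set and that $K_i$ has uniformly bounded densities. If $S^{(i)}$ is deterministic, and its restriction to every segment has a version with absolutely continuous paths, then $S^{(i)}$ is comonotonic.*

This applies when $f_i$ is locally Lipschitz in the parents and, for each parent value, injective in the noise outside a null set. The noise space is arbitrary, and $f_i$ need only be measurable in the noise.

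**Remark 7 (About null sets).** If $f_i(x,\cdot)$ were injective at *every* noise value, the intermediate value theorem would prevent continuous curves from crossing. But determinism is a property of the law, so it allows an exceptional set that depends on the dose. In the second example of Section 1.2, every individual takes part in crossings, although at each dose almost nobody does.

**Remark 8 (About the graph).** It matters that the variables are scalar and have independent noises. Rotating a standard bivariate Gaussian vector by the angle $t$ gives a smooth, deterministic, nonconstant curve with constant marginals. It is the Markovian factorization that excludes such motions.

## 4 Flexibility beyond the threshold

### 4.1 Sharpness of the exponents

**Theorem 9 (Deterministic rank reversals).** *Consider the graph with a single arrow.*

1. *If $1/q+1/r>1$, there is a deterministic $(q,r)$-regular model such that $Y_0$ is uniform on $[0,1)$ and $Y_1=Y_0+\frac12 \pmod 1$.*
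2. *There is a deterministic model that is not comonotonic, is $(\infty,r)$-regular for every $r<1$, and has $C^\infty$ curves whose derivatives of each order are bounded uniformly over individuals.*

Chaining leaves a deterministic model unchanged. Hence Theorem 4 and Corollary 5 hold for all $(q,r)$-regular models **if and only if $1/q+1/r\le1$**. By the second item, smoother curves do not lower the exponent required of the density.

### 4.2 From one conception to all of them

Theorem 9 uses specially built kernels. We now keep the kernel fixed and weaken the regularity of the curves.

A *rank process* is a process $(R_t)_{t\in[0,1]}$ with uniform marginals on $[0,1]$. It is a normalization written on the uniform scale. For any atomless kernel it yields the conception $Y_t=G(R_t|t)$, which is deterministic if $R$ is.

Fix a continuous non-decreasing $\omega$ with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. Let $\mathfrak D(L,\omega)$ be the set of deterministic rank processes whose curves have bounded variation, stay in $(0,1)$, and satisfy
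$$|R_t-R_s|\le L|t-s|+\omega(|t-s|)\qquad\text{for all } s,t.$$
If the term $\omega$ is removed, Corollary 5 leaves only the comonotonic normalization. If it is present, however small, determinism loses its identifying power.

**Theorem 10 (Density of deterministic conceptions).**

1. *Let $t_1<\dots<t_W$ be doses with gaps at least $\Delta$. Every law on $[0,1]^W$ with uniform marginals is a weak limit of laws of $(R_{t_1},\dots,R_{t_W})$ with $R\in\mathfrak D(24/\Delta,\omega)$.*
2. *Every rank process with $L$-Lipschitz curves is a limit in law, in $C[0,1]$, of elements of $\mathfrak D(L,\omega)$.*

Consider a query $\mathbb E[\phi(Y_{t_1},\dots,Y_{t_W})]$ with $\phi$ bounded and continuous. Quantile functions are continuous almost everywhere. By the first item, the sharp bounds on this query over $\mathfrak D(24/\Delta,\omega)$ therefore equal the bounds obtained with no counterfactual assumption.

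## 5 Related work

### 5.1 Cocycles and counterfactual identifiability

Dance and Bloem-Reddy (2025) impose path independence on deterministic transport maps. De Lara (2025) shows that their cocycles are the deterministic process measures, and takes projectivity as the stochastic counterpart of path independence. Definition 2 instead composes the counterfactual kernels. Corollary 5 shows that this literal extension contains no regular stochastic model.

Identification results usually constrain the dependence on the noise. Nasr-Esfahany et al. (2023) use monotonicity in the Markovian case, and Melnychuk et al. (2023) obtain bounds from curvature constraints. Wu et al. (2025) assume rank preservation, while Balakrishnan et al. (2023) obtain it as a conservative choice. We derive it from path independence and regularity in the *dose*.

### 5.2 Marginal effects and continuity equations

The closest antecedent of Theorem 4 is due to Hoderlein and Mammen (2007). Under smoothness conditions, they identify the mean marginal effect $v(t,y)=\mathbb E[\dot Y_t|Y_t=y]$ with the slope of a quantile curve. The same field drives rectified flows, which give the monotone coupling in dimension one when their differential equation is well posed (Liu et al., 2023). For a single arrow and Lipschitz $v$, Theorem 4 is what these results suggest. Here $v$ is merely integrable and the graph is arbitrary. To our knowledge, the theorem in this generality, its exact threshold, and Theorem 10 are new.

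Boubel and Juillet (2022) use the operation of Definition 1 to make the quantile process Markov in the presence of atoms. Gusev (2019) proves uniqueness for the one-dimensional continuity equation with a bounded, nearly incompressible field. Our proof compares two independent individuals, in the spirit of the doubling of variables of Kružkov (1970) and the commutator estimates of DiPerna and Lions (1989).

### 5.3 Flexible constructions

The examples of Theorem 9 concentrate all crossings on a Cantor set. This resembles the concentration of the Jacobian in the Sobolev homeomorphisms of Ponomarev (1971) and Hencl (2011). Theorem 10 is a one-dimensional analogue of Shnirelman's (1994) approximation of generalized incompressible flows by classical ones in dimension at least three. Its proof uses singular functions with a prescribed modulus of continuity, which are classical (Hartman and Kershner, 1937), and a factorization theorem of Panova (2012).

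## 6 Conclusion

For a continuous dose, an analyst who accepts regular response curves and path independence has already chosen rank preservation. Any other regular conception can be used, but its answers change when a query is split into steps, and approach the comonotonic answers as the steps shrink. The regularity of individual curves is itself a cross-world assumption. Theorem 10 shows that the conclusion rests on it entirely, so it should be stated whenever determinism is used to justify rank preservation.

## Appendix A. Proofs

### A.1 Proofs of Section 3

We first show that a fine chain sees only the conditional mean of the velocity. All conditional laws are chosen jointly measurable in the doses.

**Lemma 11 (Mean velocity).** *Let $\xi$ be an absolutely continuous process in $\mathbb R^D$ with $\int_0^1\mathbb E|\dot\xi(u)|\,du<\infty$, and let $\beta(T,\xi(T))=\mathbb E[\dot\xi(T)\,|\,T,\xi(T)]$. Let $H$ be a $C^2$ function whose gradient and Hessian are bounded by $c$. Then the chain of $\xi$ along $\pi(h,\eta)$ satisfies*
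$$\limsup_{h\to0}\int_0^1\mathbb E|H(X_n)-H(X_0)|\,d\eta\le\int_s^t\mathbb E\big|\nabla H(\xi(u))\cdot\beta(u,\xi(u))\big|\,du .$$

*Proof.* The first and last steps contribute at most $c\big(\int_s^{s+h}+\int_{t-h}^t\big)\mathbb E|\dot\xi|$, which tends to 0. The steps $1\le j\le n-2$ have length $h$, and for every $\phi\ge0$,
$$\int_0^1\sum_{j=1}^{n-2}h\,\phi(t_j)\,d\eta=\int_s^{t-h}\phi(u)\,du.\tag{1}$$

Fix $M>0$. Put $\dot\xi^M=\dot\xi\,\mathbf 1_{|\dot\xi|\le M}$ and $e_M=\int_0^1\mathbb E|\dot\xi-\dot\xi^M|$. At step $j$, draw $(X_{j+1},W_j)$ from the conditional law of $(\xi(t_j+h),\dot\xi^M(t_j))$ given $\xi(t_j)=X_j$. Taylor's formula gives
$$\big|H(X_{j+1})-H(X_j)-h\nabla H(X_j)\cdot W_j\big|\le c\,|X_{j+1}-X_j-hW_j|+cM^2h^2 .$$

Let $\bar W_j=\mathbb E[W_j|X_j]$. The variables $h\nabla H(X_j)\cdot(W_j-\bar W_j)$ are martingale differences bounded by $2cMh$. There are at most $1/h$ of them, so their sum has $L^2$ norm at most $2cM\sqrt h$. Moreover, for almost every $\eta$,
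$$\mathbb E|\bar W_j-\beta(t_j,X_j)|\le\mathbb E|\dot\xi(t_j)-\dot\xi^M(t_j)|.$$

Summing and using (1), the steps of length $h$ contribute at most
$$\int_s^t\mathbb E|\nabla H\cdot\beta|\,du+2ce_M+cM^2h+2cM\sqrt h+c\int_s^{t-h}\mathbb E\Big|\frac{\xi(u+h)-\xi(u)}h-\dot\xi(u)\Big|\,du .$$
The last term tends to 0 with $h$, by continuity of translations in $L^1$. Let $h\to0$ and then $M\to\infty$. ∎

**Proof of Theorem 4.**

*Step 1: ancestral sets.* Let $I$ be a set of variables closed under taking parents. The coordinates of $V(u)$ outside $I$ are functions of $V_I(u)$ and of noises independent of $U_I$. Given $V_I(u)$, they are thus independent of the whole curve $V_I$. Consequently:

- the $I$-coordinates of the chain of $V$ form the chain of $V_I$, and their transitions do not use the other coordinates;
- $\mathbb E[\dot V_I(u)|V(u)]=\mathbb E[\dot V_I(u)|V_I(u)]$ for almost every $u$.

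*Step 2: a second individual.* Fix $i\in\mathcal D$. Let $A$ be the curve of the strict ancestors of $i$, let $Z=V_i$, and put $B=(A,Z)$. Define $Z'(u)=f_i(V_{\mathrm{pa}(i)}(u),U_i')$, where $U'_i$ is an independent copy of $U_i$. Then $\xi=(A,Z,Z')$ is the response curve of a Markovian model in which $(A,Z)$ and $(A,Z')$ are both ancestral.

Let $(A_j,Z_j,Z'_j)$ be the chain of $\xi$, and let $x_j$ be the parent values of $i$ at step $j$. By Step 1, $(B_j)_j$ has the same law as the corresponding coordinates of the chain of $V$.

We claim that $Z'_j$ has law $K_i(\cdot|x_j)$ given $(B_0,\dots,B_j)$. This is clear for $j=0$. If it holds for $j$, then given $B_j$, the variable $Z_j'$ is independent of $B_0,\dots,B_{j-1}$, and hence so is $(B_{j+1},Z'_{j+1})$. The triple $(B_j,B_{j+1},Z'_{j+1})$ has the law of $(B(t_j),B(t_{j+1}),Z'(t_{j+1}))$, and $U_i'$ is independent of the curve $B$. The claim follows for $j+1$. Later transitions of $B$ do not use $Z'$, so the claim also holds given $(B_0,\dots,B_n)$.

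Thus the rank $R_j:=F_i(Z_j|x_j)$ equals $\mathbb P(Z'_j<Z_j\,|\,B_0,\dots,B_n)$. Take a smooth non-decreasing $H_\varepsilon$, equal to 0 below $-\varepsilon$ and to 1 above $\varepsilon$, with $H'_\varepsilon\le1/\varepsilon$. Then
$$\mathbb E|R_n-R_0|\le\mathbb E\big|H_\varepsilon(Z_n-Z_n')-H_\varepsilon(Z_0-Z'_0)\big|+\sum_{u\in\{s,t\}}\mathbb P\big(|Z(u)-Z'(u)|\le\varepsilon\big).\tag{2}$$
The sum does not depend on the grid. It tends to 0 with $\varepsilon$ because $K_i$ is atomless.

In the rest of this step and the next, curves are evaluated at $T$. Let $v(T,A,Z)=\mathbb E[\dot Z\,|\,T,A,Z]$. By Step 1, the mean velocities of $Z$ and $Z'$ given $(T,\xi)$ are $v(T,A,Z)$ and $v(T,A,Z')$. By Lemma 11, the upper limit of the $\eta$-average of the first term on the right of (2) is at most
$$J_\varepsilon:=\varepsilon^{-1}\,\mathbb E\Big[\mathbf 1_{|Z-Z'|\le\varepsilon}\,\big|v(T,A,Z)-v(T,A,Z')\big|\Big].$$

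*Step 3: $J_\varepsilon$ tends to 0.* Consider the maximal function
$$p^*(z|x)=\sup_{\varepsilon>0}\frac{K_i([z-\varepsilon,z+\varepsilon]\,|\,x)}{2\varepsilon},$$
and let $P^*=p^*(Z|V_{\mathrm{pa}(i)})$. The assumption on the exponents gives $r\ge1$. If $r=\infty$, then $P^*$ is bounded. Otherwise, $p_i\le p^*$ almost everywhere, and the Hardy–Littlewood inequality in $L^{1+r}$ gives
$$\mathbb E[(P^*)^r]\le\mathbb E\int p^*(z|V_{\mathrm{pa}(i)})^{1+r}dz\le c_r\,\mathbb E\int p_i(z|V_{\mathrm{pa}(i)})^{1+r}dz<\infty .$$
By Jensen's and Hölder's inequalities, $\mathbb E[P^*(1+|v(T,A,Z)|)]<\infty$. In other words, $v$ is integrable for the finite measure $\Theta$ obtained by weighting the law of $(T,A,Z)$ by $p^*$.

Let $w$ be bounded and Lipschitz. The triangle inequality, the symmetry between $Z$ and $Z'$, and the bound $\mathbb P(|Z-Z'|\le\varepsilon\,|\,T,A,Z)\le2\varepsilon P^*$ give
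$$J_\varepsilon\le4\|v-w\|_{L^1(\Theta)}+\mathrm{Lip}(w)\,\mathbb P(|Z-Z'|\le\varepsilon).$$
The last term tends to 0, and such functions $w$ are dense in $L^1(\Theta)$. Hence $J_\varepsilon\to0$.

*Step 4: conclusion.* Let $h\to0$ and then $\varepsilon\to0$ in (2), for each $i\in\mathcal D$. Non-descendants are constant along the chain, so
$$\int_0^1\mathbb E|\varrho_t(X_n)-\varrho_s(X_0)|\,d\eta\to0 .$$
Both vectors have law $\mu$. For every Lipschitz map $\tilde g$, we therefore have
$$\mathbb E\big[1\wedge|X_n-\Lambda_{s,t}(X_0)|\big]\le2\int1\wedge|g_t-\tilde g|\,d\mu+\mathrm{Lip}(\tilde g)\,\mathbb E|\varrho_t(X_n)-\varrho_s(X_0)| .$$
Lipschitz maps are dense for convergence in $\mu$-measure, which concludes the proof. ∎

**Proof of Corollary 5.** Item 1 implies item 2 because $\Lambda_{t,s}$ inverts $\Lambda_{s,t}$ almost surely. The implications $2\Rightarrow3\Rightarrow4$ are immediate. Under item 4, $(X_0,X_n)$ has the law of $(V(s),V(t))$ for every grid, so Theorem 4 gives item 1.

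Under item 2, $V(u)$ determines $V$ at all rational doses, hence the whole curve, almost surely. So $\dot V(u)=\mathbb E[\dot V(u)|V(u)]$ for almost every $u$, which is item 5.

Assume item 5 and keep the notation above. By Step 1, $\dot Z=v(T,A,Z)$ and $\dot Z'=v(T,A,Z')$. The chain rule gives
$$\mathbb E\big|H_\varepsilon(Z(t)-Z'(t))-H_\varepsilon(Z(s)-Z'(s))\big|\le J_\varepsilon\to0 .$$
Inequality (2), for the grid $\{s,t\}$, shows that every rank is preserved. This is item 1. ∎

**Proof of Corollary 6.** Restrict the process to a segment, parametrized by $[0,1]$, and call it $Y$. Let $\Omega_n=\{\int_0^1|\dot Y|\le n\}$, so that $\mathbb P(\Omega_n)\to1$. Conditionally on $\Omega_n$, the process is still deterministic, and its densities are bounded by $\|p_i\|_\infty/\mathbb P(\Omega_n)$. It is thus $(1,\infty)$-regular, and comonotonic for its own marginals by Corollary 5.

Hence two independent copies that both lie in $\Omega_n$ are almost surely in the same order at 0 and at 1. Letting $n\to\infty$ removes the conditioning. Integrating out the second copy shows that $Y_0$ and $Y_1$ have the same rank almost surely. This holds for every pair of parent values, so $S^{(i)}$ is comonotonic. ∎

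### A.2 Proofs of Section 4

**Proof of Theorem 9, item 1.** The assumption forces $r<\infty$. If $q<\infty$, choose $\theta\in(0,1]$ with $1-1/q<\theta<1/r$. If $q=\infty$, then $r<1$ and we take $\theta=1$. Define $\kappa$ by $2\kappa=6^{-\theta}$.

*Construction.* Call an *exchange* a Borel family of absolutely continuous curves $t\mapsto y_t(a)\in[0,1]$, $a\in[0,1)$, of uniformly bounded variation, with $y_0(a)=a$ and $y_1(a)=a+\frac12\pmod1$. Exchanges form a nonempty complete metric space for the distance $\sup_a\int_0^1|\dot y_t(a)-\dot z_t(a)|\,dt$.

From an exchange $y$ we build another, $\mathcal Ty$. Cut $[0,1)$ into four quarters. Successively swap the quarters in positions $(2,3)$, $(1,2)$, $(3,4)$ and $(2,3)$. This exchanges the two halves, and each individual takes part in exactly two swaps.

Each swap occupies three dose intervals of length $1/12$. Suppose that its two quarters fill $[c,c+\frac12)$. The individual at $c+x/2$ passes through the following positions, while those outside the swap stay still:

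1. $c+\ell x$, where $\ell$ decreases linearly from $\frac12$ to $\kappa$;
2. $c+\kappa\,y_u(x)$, where $u$ increases linearly from 0 to 1;
3. $c+\ell\,y_1(x)$, where $\ell$ increases linearly from $\kappa$ to $\frac12$.

The map $\mathcal T$ is a contraction with ratio $2\kappa<1$. Let $y$ be its fixed point, and put $Y_t=y_t(U)$ with $U$ uniform.

*Determinism.* Give $(t,a)$ *depth* 0, unless $t$ is interior to the second phase of a swap involving $a$. In that case, its depth is one plus the depth of the corresponding $(u,x)$. By induction on $k$:

- for every $t$, the individuals of depth at least $k$ have measure at most $2^{-k}$;
- for every $a$, the doses of depth at least $k$ have measure $6^{-k}$;
- for every $t$, the map $y_t$ is injective and piecewise affine on the individuals of depth less than $k$.

The last point holds because the individuals in a swap remain in $[c,c+\frac12)$, where nobody else is present. Thus, for every $t$, the map $y_t$ is injective outside a null set, and the model is deterministic.

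*Regularity.* At depth 0, the slope in $a$ is at least $2\kappa$ and the speed is at most 6. Each further level multiplies the slope by $2\kappa$ and the speed by $12\kappa$. So every $Y_t$ has a density, and at depth $k$,
$$p(Y_t|t)\le6^{\theta(k+1)},\qquad|\dot Y_t|\le6\cdot6^{(1-\theta)k}.$$
The pair $(T,U)$ has depth $k$ with probability at most $6^{-k}$. Hence $p(Y_T|T)\in L^r$, since $\theta r<1$. Likewise $\dot Y_T\in L^q$, since $(1-\theta)q<1$ if $q<\infty$, and $\theta=1$ if $q=\infty$. ∎

**Proof of Theorem 9, item 2.** We use the dose interval $[0,2]$, which can be rescaled.

*Two Cantor sets.* For $i\in\{0,1\}$, let $C^i_0=[0,1]$. To obtain $C^i_{k+1}$, cut every interval of $C_k^i$ into the same number of equal *cells* and keep the closed middle half of each. Thus $C^i_k$ has measure $2^{-k}$. Write $\ell^i_k$ for the length of its intervals.

Let $\chi^i_0=1$. For $k\ge1$, let $\chi_k^i:\mathbb R\to[0,1]$ be smooth, equal to 1 on $C^i_k$ and to 0 outside $C^i_{k-1}$. We choose the sets in the order $C^0_1,C^1_1,C^0_2,C^1_2,\dots$. We take each $\ell^i_{k+1}$ at most $4^{-k-1}$ times the preceding length, and so small that
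$$2\ell^i_{k+1}\,\big\|(\chi^{1-i}_k)^{(j)}\big\|_\infty\le2^{-k-1}\qquad(1\le j\le k).\tag{3}$$

Let $f^i_k$ be the quantile function of the uniform law $\mu_k^i$ on $C^i_k$. It increases at rate at least $2^{-k}$. The points $f^i_j(a)$, $j\ge k$, lie in one interval of $C^i_k$, and $|f^i_{k+1}-f^i_k|\le2\ell^i_{k+1}$. Denote the limits by $f^i_\infty$, $\mu^i_\infty$ and $C^i_\infty$. We claim that
$$\mu^i_\infty\big(t-C^{1-i}_\infty\big)=0\qquad\text{for every } t.\tag{4}$$

Put $D_k=t-C^{1-i}_k$. For $k\ge2$, let $C^i_j$ and $C^i_{j+1}$ be the sets chosen just before and just after $C^{1-i}_k$, so that $j\in\{k-1,k\}$. The measures $\mu^i_\infty$ and $\mu^i_j$ give the same mass to each cell of $C_j^i$. On $D_k$ and on $D_{k-1}$, they therefore differ by $O(2^j\ell^i_{j+1}/\ell^{1-i}_k)=O(2^{-k})$.

Moreover, the density of $\mu^i_j$ is constant on each cell of $D_{k-1}$, except for cells containing an endpoint of $C^i_j$. These have total mass $O(2^j\ell_k^{1-i}/\ell^i_j)=O(2^{-k})$. Hence $\mu^i_\infty(D_k)\le\frac12\mu^i_\infty(D_{k-1})+O(2^{-k})$, which proves (4).

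*The curves.* An individual is a uniformly drawn pair $(i,a)\in\{0,1\}\times(0,1)$. In the plane with coordinates $(x_0,x_1)$, it follows the curve $x_i=\varphi^i(a,x_{1-i})$, where
$$\varphi^i(a,x)=f^i_0(a)+\sum_{k\ge0}\chi_k^{1-i}(x)\,\big(f^i_{k+1}(a)-f^i_k(a)\big).$$
The dose is $t=x_0+x_1$ and the outcome is $Y_t=x_1-x_0$.

By (3), all $x$-derivatives of $\varphi^i$ are bounded uniformly in $a$, and $|\partial_x\varphi^i|\le\frac12$. The implicit function theorem then gives the stated smoothness in $t$. Since $\varphi^i$ takes values in $(0,1)$, type 0 has $Y_0<0<Y_2$, while type 1 has $Y_2<0<Y_0$. The model is not comonotonic.

*Determinism and regularity.* Let the depth of the coordinate $x_i$ be the largest $k\le\infty$ with $x_i\in C^i_k$, or $-1$ if there is none. Fix $t$, and let $x(a)$ be the coordinate $x_{1-i}$ of the individual $(i,a)$. If $x(a)$ has infinite depth, then $f^i_\infty(a)\in t-C_\infty^{1-i}$. By (4), this concerns a null set of individuals, which we discard.

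If $x(a)$ has depth $k<\infty$, then $\varphi^i(\cdot,x(a))$ is a convex combination of $f^i_{k+1}$ and $f^i_{k+2}$. So $x_i$ has depth at least $k+1$. The point $(x_0,x_1)$ therefore reveals both the type $i$ and the depth $k$. For any other $a'$, the identity $x(a)+\varphi^i(a,x(a))=x(a')+\varphi^i(a',x(a'))$ gives
$$2^{-k-2}|a-a'|\le\big|\varphi^i(a,x(a))-\varphi^i(a',x(a))\big|\le\tfrac32|x(a)-x(a')| .$$
Thus $Y_t$ determines the individual almost surely. It also has a density, with $p(Y_t|t)=O(2^k)$ at depth $k$.

Each individual is at depth $k$ on a set of doses of measure $O(2^{-k})$. Hence $\mathbb E[p(Y_T|T)^r]=O\big(\sum_k2^{(r-1)k}\big)$, which is finite for $r<1$. ∎

For Theorem 10, we quantify the second example of Section 1.2.

**Lemma 12 (Swapping two blocks).** *Let $\tilde\omega\ge0$ satisfy $\tilde\omega(\delta)/\delta\to\infty$ as $\delta\to0$. There are measure-preserving, almost everywhere injective maps $\sigma_u$ of $(0,2)$, $u\in[0,2]$, such that $\sigma_0$ is the identity and $\sigma_2$ exchanges $(0,1)$ and $(1,2)$ by translation. Each curve $u\mapsto\sigma_u(a)$ is monotone and varies by at most $6\delta+\tilde\omega(\delta)$ over any interval of length $\delta$.*

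*Proof.* Build a Cantor set as above, by keeping middle halves of cells. Choose the lengths $\ell_k$, $k\ge1$, so that $\ell_k\le4^{-k}$ and $6\cdot2^k\delta\le\tilde\omega(\delta)$ for all $\delta\le\ell_k$. The limit measure $\nu$ is atomless and singular.

An interval of length $\delta\in[\ell_{k+1},\ell_k]$ meets at most $\delta/\ell_{k+1}+2$ intervals of level $k+1$, each of mass $2^{k+1}\ell_{k+1}$. Its mass is thus at most $6\cdot2^k\delta\le6\delta+\tilde\omega(\delta)$.

Let $F_\nu$ and $G_\nu$ be the distribution and quantile functions of $\nu$. At time $u$, give $a\in(0,1)$ the score $a-1+u$, and give $1+b\in(1,2)$ the score $G_\nu(b)$. Let $\sigma_u$ be the mass of individuals with a lower score:
$$\sigma_u(a)=a+F_\nu(a-1+u),\qquad\sigma_u(1+b)=b+\min\{1,(G_\nu(b)+1-u)_+\}.$$
Since $\nu$ is singular, the score is almost everywhere injective. Its law is atomless, so $\sigma_u$ preserves measure and determines the score almost everywhere. The remaining claims follow from the formulas. ∎

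**Proof of Theorem 10.** We use the following theorem of Panova (2012): a permutation of $\{1,\dots,n\}$ that moves each point by at most $w$ is a product of at most $2w-1$ permutations, each consisting of disjoint adjacent transpositions.

*Rounds.* Cut $(0,1)$ into $n$ equal blocks. A *round* of duration $\tau$ performs disjoint adjacent transpositions of blocks. It does so by rescaled copies of Lemma 12, with $\tilde\omega(\delta)=\frac n4\omega(\tau\delta/2)$.

Applied to a uniform variable, any finite succession of rounds and pauses gives a deterministic rank process. Its curves have bounded variation and stay in $(0,1)$. A full round moves an individual by at most $1/n$, and a dose interval contains at most two incomplete rounds. Therefore
$$|R_t-R_s|\le\frac{12}{n\tau}|t-s|+\frac12\omega(|t-s|).\tag{5}$$

*Itineraries.* Cut $[0,1]$ into $m$ equal bins. Given finitely many doses, the target law induces a law on *itineraries*, that is, on sequences of bins, with uniform marginals. The laws that have these marginals and charge no other itinerary form a rational polytope. One of them has rational weights and lies within $1/m$ of the target's itinerary law in total variation.

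Let $n$ be a common denominator of these weights that is divisible by $m$. Assign itineraries to $n$ blocks in these proportions. At each of the given doses, exactly $n/m$ blocks are assigned to each bin, and we arrange them in it in any order. It remains to realize the permutations between consecutive doses.

*Item 1.* Use $2n$ rounds of duration $\tau=\Delta/(2n)$ between consecutive doses. By (5), the process belongs to $\mathfrak D(24/\Delta,\omega)$. Its law at the given doses converges to the target as $m\to\infty$.

*Item 2.* Take the doses $j/m$, $0\le j\le m$, and put $L'=\lceil L\rceil+2$. Every itinerary used is that of an $L$-Lipschitz curve, so each permutation moves blocks by at most $w=L'n/m$ positions. Use $2w$ rounds of duration $\tau=1/(2L'n)$. The coefficient in (5) is then $24L'$, independently of $m$ and $n$.

Between consecutive doses, a curve moves by at most $2L'/m$. It therefore stays within $3L'/m$ of every $L$-Lipschitz curve with the same itinerary. This proves convergence in law in $C[0,1]$. It also gives
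$$|R_t-R_s|\le L|t-s|+6L'/m.\tag{6}$$

Choose $\delta_0>0$ such that $24L'\delta\le\omega(\delta)/2$ for $\delta\le\delta_0$, and take $m$ so large that $6L'/m\le\omega(\delta_0)$. Applying (5) when $|t-s|\le\delta_0$, and (6) otherwise, shows that $R\in\mathfrak D(L,\omega)$. ∎
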